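# The cycle of a bad matrix and an explicit test for 5 × 5 complete positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A doubly nonnegative (DNN) matrix that is not completely positive (CP) is called *bad*. Burer, Anstreicher and Dür proved that a bad 5 × 5 matrix is the sum of a CP matrix and one extreme DNN matrix whose graph is a 5-cycle. This decomposition is not unique, and a CP matrix can have one too. We ask what the extreme summand reveals about the matrix. For 5 × 5 DNN matrices, we: (i) show that all decompositions of a bad matrix have the same cycle; (ii) give an explicit necessary and sufficient condition for complete positivity, in terms of minors taken in the order of that cycle; (iii) separate any bad matrix from the CP cone using an eigenvector of a 5 × 5 Hermitian matrix; and (iv) determine the equations of the part of the boundary of the CP cone that is interior to the DNN cone. Its degree is 180, which corrects the value 3900 previously obtained numerically.

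*AMS classification:* 15B48, 14P10, 90C22

*Keywords:* Completely positive matrices, Doubly nonnegative matrices, Copositive matrices, Algebraic boundary

## 1. Introduction

Let $\mathcal C_n$ be the cone of completely positive (CP) matrices $NN^T$, $N\ge 0$, of order $n$. Let $\mathcal D_n$ be the cone of doubly nonnegative (DNN) matrices, those that are both positive semidefinite and entrywise nonnegative. In optimization $\mathcal D_n$ is the standard tractable substitute for $\mathcal C_n$. The two cones agree exactly when $n\le4$ [14], so order five is the first in which recognizing a CP matrix is a real problem.

Following Burer, Anstreicher and Dür [4], we call a matrix in $\mathcal D_5\setminus\mathcal C_5$ *bad*, and *extremely bad* if it also spans an extreme ray of $\mathcal D_5$. The graph of an extremely bad matrix is a 5-cycle. The reduction algorithm of [4] writes any $X\in\mathcal D_5$ as $Y+Z$, where $Y$ is CP and $Z$ is zero or extremely bad. The output depends on choices made along the way, and $Z$ may be nonzero when $X$ is CP. The remainder therefore does not certify that $X$ is bad. We ask whether any feature of the remainder is determined by $X$, and whether it helps to decide if $X$ is bad.

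The answer is that the cycle of $Z$ is determined by a bad $X$, and that once the cycle is known, a few determinants settle the question. To state the result, let $[jkl]$ be the determinant formed by columns $j,k,l$, in that order, of the first three rows of $X$. Let

$$H=\begin{pmatrix}1&-1&1&1&-1\\-1&1&-1&1&1\\1&-1&1&-1&1\\1&1&-1&1&-1\\-1&1&1&-1&1\end{pmatrix}$$

be the Horn matrix. We prove that $X\in\mathcal D_5$ is bad if and only if, after some simultaneous permutation of its rows and columns, the conditions

$$[jkl]>0\quad\text{for all } j<k<l,\tag{1}$$

$$X_{12}[345]>X_{13}[245]+X_{25}[134]\tag{2}$$

hold and the following condition fails:

$$\det(H\circ X)\ge0\quad\text{and}\quad\sqrt{\det X}+\sqrt{\det(H\circ X)}\ \ge\ 4\sqrt{X_{13}X_{35}X_{52}X_{24}X_{41}}.\tag{3}$$

Only twelve permutations need to be tried, and only one if the reduction algorithm has been run.

The 5 × 5 case has been studied extensively. Xu [16] and Berman and Xu [2] gave conditions that mainly concern matrices with a zero entry. Dong and Anstreicher [7] showed that the reduction of positive matrices to that case proposed in [2] is invalid. The circulant case is described in [11]. Hildebrand [12] classified the extreme copositive matrices of order five (see also [6]), which describes $\mathcal C_5$ by infinitely many linear inequalities. The separation problem left open in [4] was solved for classes of bad matrices in [8], and in general by Burer and Dong [5] using semidefinite programming. The cone $\mathcal C_5$ itself has no semidefinite representation [3]. Pfeffer and Samper [15] found that $\det(H\circ X)$ vanishes on one part of the boundary of $\mathcal C_5$. They parameterized the remaining part inside $\mathcal D_5$, but judged its equation to be probably out of reach. To our knowledge, no explicit finite system of inequalities describing $\mathcal C_5$ has been given before.

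In Section 2 we recall the results we need from [4] and [12], and show that a bad matrix has a well-defined cycle. In Section 3 we show that a bad matrix satisfies (1) and (2) when its indices follow this cycle. In Section 4 we prove that, under (1) and (2), condition (3) is equivalent to complete positivity. The tool is a Hermitian matrix $X(\omega)$ that interpolates between $X$ and $H\circ X$. It is the usual Floquet transform of a periodic band matrix; Floquet theory was applied on the copositive side by Hildebrand [13]. In Section 5 we use $X(\omega)$ to construct cuts, and in Section 6 we obtain the equations of the boundary.

Our notation is as follows. The symbols $\circ$ and $\bullet$ denote the Hadamard product and the trace inner product, and $e$ is the all-ones vector. We write $X\ge0$ for entrywise nonnegativity and $X\succeq0$ for positive semidefiniteness. The dual cone $\mathcal C_5^*$ consists of the copositive matrices. The graph $G(X)$ has an edge $\{j,k\}$ whenever $j\ne k$ and $X_{jk}\neq0$. Indices are taken modulo 5. The *canonical cycle* $C$ has the edges $\{j,j+1\}$, and the pairs $\{j-1,j+1\}$ are its *chords*. The symmetric circulant with first row $(a,b,c,c,b)$ is denoted $\operatorname{circ}(a,b,c)$.

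## 2. The cycle of a bad matrix

We start with two results from the literature. Let $\mathcal E_5$ be the set of extremely bad matrices.

**Theorem 1** [4, Corollaries 1 and 2, Theorem 3 and its proof].

(i) *$\mathcal E_5$ consists of the matrices in $\mathcal D_5$ that have rank 3 and whose graph is a 5-cycle.*

(ii) *Every bad matrix has the form $Y+Z$ with $Y\in\mathcal C_5$ and $Z\in\mathcal E_5$.*

(iii) *If $Z\in\mathcal E_5$ and $G(Z)=C$, then $Z=\Lambda RR^T\Lambda$, where $\Lambda$ is a positive diagonal matrix and*

$$R^T=\begin{pmatrix}1&r&0&0&1\\0&s&1&1&0\\0&1&0&-s&-r\end{pmatrix},\qquad r,s>0.$$

In lexicographic order, the ten maximal minors of $R^T$ are the negatives of

$$1,\quad 1+s^2,\quad rs,\quad s,\quad r,\quad r,\quad rs,\quad 1+r^2,\quad 1+r^2+s^2,\quad s.\tag{4}$$

In particular, they are nonzero and have a common sign.

For $\psi\in\mathbb R^5$, let $T(\psi)$ be the symmetric matrix with entries

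$$T_{jj}=1,\qquad T_{j,j+1}=-\cos\psi_j,\qquad T_{j-1,j+1}=\cos(\psi_{j-1}+\psi_j).$$

Note that $T(0)=H$.

**Theorem 2** [12, Theorem 3.1]. *Up to a simultaneous permutation of rows and columns, the extreme rays of $\mathcal C_5^*$ that do not lie in $\mathcal D_5^*$ are generated by the matrices $DT(\psi)D$, where $D$ is a positive diagonal matrix and either $\psi=0$, or $\psi>0$ and $e^T\psi<\pi$.*

We call $DT(\psi)D$ a *$C$-cut* if $D$ is a positive diagonal matrix, $\psi\ge0$ and $e^T\psi<\pi$. This family is invariant under the rotations and reflections of $C$, so relabeling defines $C'$-cuts for each of the twelve 5-cycles $C'$. A matrix $X$ *violates* a cut $K$ if $K\bullet X<0$.

By Theorem 2 and continuity, every cut is copositive, and every bad matrix violates some cut. We will also use the evident fact that the 2 × 2 principal submatrices of a cut are positive semidefinite.

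**Lemma 1.** *If $V\in\mathcal D_5$ violates a $C'$-cut, then $V_{jk}>0$ for every edge $\{j,k\}$ of $C'$.*

**Proof.** After relabeling and scaling, it suffices to show that $V_{15}=0$ implies $T(\psi)\bullet V\ge0$. Put $\phi_1=0$ and $\phi_{j+1}=\phi_j+\psi_j$ for $j=1,\dots,4$. Define

$$Q_{jk}=(-1)^{j-k}\cos(\phi_j-\phi_k),\qquad 1\le j,k\le5.$$

Then $Q\succeq0$, and $Q_{jk}=T_{jk}$ whenever $|j-k|\le2$ as integers. Since $e^T\psi<\pi$,

$$Q_{14}=-\cos(\psi_1+\psi_2+\psi_3)\le\cos(\psi_4+\psi_5)=T_{14},$$

and likewise $Q_{25}\le T_{25}$. Thus $T(\psi)-Q$ is nonnegative except possibly in positions $(1,5)$ and $(5,1)$. Hence $T(\psi)\bullet V\ge Q\bullet V\ge0$. □

**Theorem 3.** *Let $X\in\mathcal D_5$ be bad. There is exactly one 5-cycle $C(X)$ such that $X$ violates a $C(X)$-cut. Every decomposition $X=Y+Z$ with $Y\in\mathcal C_5$ and $Z\in\mathcal E_5$ has $G(Z)=C(X)$.*

**Proof.** Take any $C'$-cut $K$ violated by $X$, and any such decomposition. Both exist. Then $K\bullet Z\le K\bullet X<0$, so $G(Z)=C'$ by Lemma 1. The cut and the decomposition were chosen independently, so both claims follow. □

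We call $C(X)$ the *cycle of $X$*. In particular, if two runs of the reduction algorithm end with different cycles, then the input is CP.

## 3. Pentagonal matrices

In this section we show how the cycle of a bad matrix is reflected in its entries.

**Definition 1.** A matrix $X\in\mathcal D_5$ is *pentagonal* if it satisfies (1) and (2).

Condition (1) says that the columns of the first three rows of $X$ span a pentagonal cone, with its rays in the order $1,\dots,5$. (For the relation between self-dual polyhedral cones and extreme DNN matrices, see [10].) The meaning of (2) is explained by the next lemma.

Let $W$ be the 3 × 5 matrix formed by the first three rows of $X$, let $W_0$ be its leading 3 × 3 block, and let $L$ be its row space. When $W_0$ is nonsingular we put

$$X'=W^TW_0^{-1}W,\qquad S=X-X'.$$

Then $X'\succeq0$ has range $L$. The matrix $S$ is a Schur complement bordered by zeros, so $S\succeq 0$, and $S_{jk}=0$ unless $j,k\in\{4,5\}$.

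**Lemma 2.** *Let $X\in\mathcal D_5$ satisfy (1). Let $\mathcal A$ be the space of symmetric matrices that have range in $L$ and vanish on the chords. Then $\dim\mathcal A\le1$, and*

$$X=S+\sum_{j=1}^5\lambda_j\,u^j(u^j)^T+A,\tag{5}$$

*where $\lambda_j\ge0$, the vector $u^j\ge0$ has support $\{j-1,j,j+1\}$, and $A\in\mathcal A$. Moreover, (2) holds if and only if $A_{12}>0$, and in that case $A\in\mathcal E_5$ and $G(A)=C$.*

**Proof.** Define $u^j$ by $u^j_k=[k,\,j+2,\,j+3]$. This is a linear function of the $k$th column of $W$, so $u^j\in L$. It vanishes for $k=j+2$ and $k=j+3$. For the other three values of $k$, the triple $(k,j+2,j+3)$ is a cyclic rotation of an increasing triple, so $u^j_k>0$. Columns $j+2$ and $j+3$ of $W$ are independent, so every vector of $L$ that vanishes in these two positions is a multiple of $u^j$.

The chord $\{j-1,j+1\}$ lies in the support of $u^j$ and of no other $u^k$. Put

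$$\lambda_j=\frac{X_{j-1,j+1}}{u^j_{j-1}u^j_{j+1}},\qquad A=X'-\sum_j\lambda_ju^j(u^j)^T.$$

Since $X'$ and $X$ agree on the chords, $A\in\mathcal A$, and (5) holds. Only $u^1$ and $u^2$ contribute to position $(1,2)$, so

$$A_{12}=X_{12}-X_{25}\frac{u^1_1}{u^1_5}-X_{13}\frac{u^2_2}{u^2_3}=X_{12}-X_{25}\frac{[134]}{[345]}-X_{13}\frac{[245]}{[345]}.$$

Thus (2) is equivalent to $A_{12}>0$.

The $j$th column of any matrix in $\mathcal A$ equals $\kappa_ju^j$ for some scalar $\kappa_j$. Symmetry gives $\kappa_ju^j_{j+1}=\kappa_{j+1}u^{j+1}_j$. Hence $\kappa_1$ determines the matrix, and all the $\kappa_j$ have the same sign. This proves that $\dim\mathcal A\le1$.

Now suppose that $A_{12}>0$. Then $A\ge0$, its diagonal is positive, and $G(A)=C$. Write $A=W^TMW$ with $M$ symmetric of order 3. The minor of $A$ in rows $1,2,3$ and columns $3,4,5$ is

$$[123]\,[345]\det M=A_{15}A_{23}A_{34}>0,$$

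so $\det M>0$. The principal submatrix of $A$ on $\{1,3\}$ is a positive diagonal matrix, so $M$ has at least two positive eigenvalues. Therefore $M$ is positive definite, and $A\in\mathcal E_5$ by Theorem 1(i). □

**Theorem 4.** *If $X\in\mathcal D_5$ is bad and $C(X)=C$, then $X$ is pentagonal.*

**Proof.** Let $K$ be a $C$-cut violated by $X$. By Theorems 1 and 3, $X\succeq Z$ for some $Z\in\mathcal E_5$ with $G(Z)=C$. The leading 3 × 3 block of $Z$ is positive definite by (4). Hence so is $W_0$, and $X'$ and $S$ are defined.

We claim that $X'$ is bad and has cycle $C$. The 2 × 2 principal submatrices of $K$ are positive semidefinite, so $K\bullet S\ge0$. For $0\le\tau\le1$, the matrix $X-\tau S$ is therefore positive semidefinite and violates $K$. Off the diagonal it differs from $X$ only on the edge $\{4,5\}$. If $X'_{45}\le0$, then for some $\tau\in[0,1]$ this matrix would be DNN with a zero on that edge, contrary to Lemma 1. So $X'\in\mathcal D_5$, and $X'$ violates $K$, as claimed.

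Write $X'=Y'+Z'$ with $Y'\in\mathcal C_5$, $Z'\in\mathcal E_5$ and $G(Z')=C$. The range of $Z'$ is contained in $L$, and both spaces have dimension 3, so they are equal. Hence $W$ is obtained from the matrix $R^T\Lambda$ belonging to $Z'$ by multiplying on the left by a nonsingular matrix. By (4), its maximal minors are nonzero and have a common sign. Since $[123]=\det W_0>0$, condition (1) holds.

Lemma 2 now applies. Both $A$ and $Z'$ lie in $\mathcal A$, so $A=\sigma Z'$ for some real $\sigma$. Copositivity of $K$ gives $K\bullet A\le K\bullet X'<0$ and $K\bullet Z'\le K\bullet X'<0$. Hence $\sigma>0$. It follows that $A_{12}>0$, which is (2). □

## 4. A criterion for complete positivity in $\mathcal D_5$

Let $\langle m\rangle$ be the representative of $m$ modulo 5 in $\{-2,\dots,2\}$. For a real symmetric $X$ and a complex number $\omega$ with $|\omega|=1$, define the Hermitian matrix $X(\omega)$ by

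$$X(\omega)_{jk}=\omega^{\langle k-j\rangle}X_{jk}.$$

Thus $X(1)=X$ and $X(-1)=H\circ X$. In two cases $X(\omega)=UXU^*$ for a diagonal unitary matrix $U$: when $\omega^5=1$, and when the nonzero entries of $X$ lie in a principal submatrix on three cyclically consecutive indices. In both cases we take $U_{jj}=\omega^{-j}$, using consecutive integers as representatives.

For $z\in\mathbb C^5$, define the real symmetric matrix $K(\omega,z)$ by

$$K(\omega,z)_{jk}=\operatorname{Re}\big(\omega^{\langle k-j\rangle}\bar z_jz_k\big),\qquad\text{so that}\qquad K(\omega,z)\bullet X=z^*X(\omega)z.\tag{6}$$

Put $d_j=|z_j|$, and define $\psi_j\in(-\pi,\pi]$ by

$$\omega\,\bar z_jz_{j+1}=-d_jd_{j+1}\exp(\mathrm i\psi_j),\tag{7}$$

with $\psi_j=\pi$ if $d_jd_{j+1}=0$. When $d>0$, multiplying two consecutive equations (7) shows that

$$K(\omega,z)=\operatorname{Diag}(d)\,T(\psi)\operatorname{Diag}(d).\tag{8}$$

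Every $C$-cut arises in this way. Indeed, given $d$ and $\psi$, let $\theta=e^T\psi/5$ and $\omega=-\exp(\mathrm i\theta)$. Then choose $z$ with $|z_j|=d_j$ and $\arg z_{j+1}-\arg z_j=\psi_j-\theta$. These increments sum to zero, so the choice is consistent.

We abbreviate

$$\delta=\det X,\qquad\eta=\det(H\circ X),\qquad\gamma=X_{13}X_{35}X_{52}X_{24}X_{41},$$

$$\Delta=(\delta+\eta-16\gamma)^2-4\delta\eta.\tag{9}$$

All four polynomials are invariant under the rotations and reflections of $C$.

**Lemma 3.** *For every real symmetric $X$ we have $\det X(\omega)=p(\operatorname{Re}\omega^5)$, where*

$$p(t)=\frac{1+t}{2}\,\delta+\frac{1-t}{2}\,\eta-4\gamma(1-t^2).\tag{10}$$

*If $X\in\mathcal D_5$, then $p\ge0$ on $[-1,1]$ if and only if (3) holds. If (3) fails, then $p(t^*)<0$, where $t^*=-1$ when $\eta<0$, and $t^*=(\eta-\delta)/(16\gamma)\in(-1,1)$ otherwise.*

**Proof.** For a permutation $\sigma$, the total displacement $\sum_j\langle\sigma(j)-j\rangle$ equals $5m$ for an integer $m$ with $|m|\le2$. Inverting $\sigma$ changes the sign of $m$ and leaves the corresponding term of $\det X$ unchanged. The value $m=2$ occurs only for $j\mapsto j+2$, which is even and contributes $\gamma$. Let $q_m$ be the sum of the terms of $\det X$ with total displacement $5m$. With $t=\operatorname{Re}\omega^5$, we obtain

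$$\det X(\omega)=q_0+2q_1t+\gamma(4t^2-2).\tag{11}$$

This polynomial in $t$ has $t^2$-coefficient $4\gamma$ and takes the values $\delta$ and $\eta$ at $t=1$ and $t=-1$. This proves (10).

Now let $X\in\mathcal D_5$, so that $\delta,\gamma\ge0$. Suppose that (3) holds, and put $u=(1+t)/2$ and $v=(1-t)/2$. For $|t|\le1$, the Cauchy–Schwarz inequality gives

$$u\delta+v\eta=(u\delta+v\eta)(v+u)\ge uv\big(\sqrt\delta+\sqrt\eta\big)^2\ge16uv\gamma.$$

This is the inequality $p(t)\ge0$.

If $\eta<0$, then $p(-1)<0$. In the remaining case, $\eta\ge0$ and $16\gamma>(\sqrt\delta+\sqrt\eta)^2$. Then $16\gamma>|\eta-\delta|$ and $\Delta>0$. Hence $|t^*|<1$, and $p(t^*)=-\Delta/(64\gamma)<0$. □

The next lemma is the key step. For a pentagonal matrix, the extremely bad summand in (5) forces *every* negative direction of $X(\omega)$ to yield a valid cut. The angle argument in part (ii) is the one behind the cycle condition for semidefinite completion [1].

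**Lemma 4.** *Let $X$ be pentagonal and let $|\omega|=1$.*

(i) *If $X(\omega)$ is not positive semidefinite, then it has four positive eigenvalues and one negative eigenvalue. In particular, $X(\omega)\succeq0$ if and only if $\det X(\omega)\ge0$.*

(ii) *If $z^*X(\omega)z<0$, then the angles in (7) satisfy $\sum_j|\psi_j|<\pi$, and $K(\omega,z)$ is copositive.*

**Proof.** Each term of (5) other than $A$ is positive semidefinite and is supported on at most three consecutive indices. Therefore

$$X(\omega)\succeq A(\omega).\tag{12}$$

(i) We may assume that $\omega^5\ne1$, since otherwise $X(\omega)\succeq0$. Apply (11) to $A$. Here $\gamma=0$, $q_1=\prod_jA_{j,j+1}$ and $\det A=0$, so

$$\det A(\omega)=2(\operatorname{Re}\omega^5-1)\prod_jA_{j,j+1}<0.$$

The leading 4 × 4 block of $A(\omega)$ is tridiagonal. It is thus unitarily similar to the corresponding block of $A$, and so it is positive semidefinite. By interlacing, $A(\omega)$ has at most one negative eigenvalue. Being nonsingular, it has at least four positive eigenvalues. By (12), so does $X(\omega)$, and (i) follows.

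(ii) By (12),

$$0>z^*A(\omega)z=\sum_jA_{jj}d_j^2-2\sum_jA_{j,j+1}d_jd_{j+1}\cos\psi_j.\tag{13}$$

Suppose that $\sum_j|\psi_j|\ge\pi$. Choose numbers $0\le\psi_j'\le|\psi_j|$ with sum $\pi$. The five angles $\pi-\psi'_j$ add up to $4\pi$. Hence there are unit vectors $y_1,\dots,y_5\in\mathbb R^2$ with $y_j^Ty_{j+1}=-\cos\psi_j'$ for all $j$. Since $\cos\psi_j\le\cos\psi'_j$, the right side of (13) is at least

$$\sum_{j,k}A_{jk}d_jd_k\,y_j^Ty_k.$$

This is nonnegative because $A\succeq0$, a contradiction.

So $\sum_j|\psi_j|<\pi$. By the convention following (7), this forces $d>0$, and (8) applies. Moreover,

$$\cos(\psi_{j-1}+\psi_j)\ge\cos(|\psi_{j-1}|+|\psi_j|).$$

Thus $K(\omega,z)$ is entrywise at least the $C$-cut with angles $|\psi_j|$ and scaling $d$, and is therefore copositive. □

**Theorem 5.** *A pentagonal matrix is completely positive if and only if it satisfies (3).*

**Proof.** If (3) fails, then by Lemma 3 there are $\omega$ and $z$ with $z^*X(\omega)z<0$. By Lemma 4(ii) and (6), the copositive matrix $K(\omega,z)$ has negative inner product with $X$. So $X$ is bad.

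Conversely, suppose that $X$ is bad, and let $K$ be a cut violated by $X$. Since $K\bullet S\ge0$ and $u^j\ge0$, equation (5) gives $K\bullet A<0$. By Lemma 1, the cycle of $K$ is $G(A)=C$. Hence $K=K(\omega,z)$ for some $\omega$ and $z$, and $X(\omega)$ is not positive semidefinite. By Lemma 4(i), $\det X(\omega)<0$. By Lemma 3, condition (3) fails. □

Theorems 3, 4 and 5 together give the main result.

**Corollary 1.** *For each of the twelve 5-cycles, fix one relabeling of the indices that turns it into $C$. A matrix $X\in\mathcal D_5$ is bad if and only if one of the twelve relabeled matrices satisfies (1) and (2) and fails (3). If $X=Y+Z$ with $Y\in\mathcal C_5$ and $Z\in\mathcal E_5$, it suffices to test the relabeling that belongs to $G(Z)$.*

No square roots are needed, because (3) is equivalent to

$$\eta\ge0\quad\text{and}\quad\big(\,\delta+\eta\ge16\gamma\ \text{ or }\ \Delta\le0\,\big).$$

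Membership in $\mathcal C_5$ is therefore decided by the signs of a fixed list of polynomials of degree at most 10. When $G(X)=C$, condition (3) only involves the determinant of the comparison matrix $H\circ X$, in keeping with the criterion of [9] for triangle-free graphs.

We illustrate the corollary with the matrix $\operatorname{circ}(8,5,1)$ from [4, Section 3]. One step of the reduction algorithm can turn it into the bad matrix $\operatorname{circ}(7,4,0)$, so that run ends with a nonzero remainder whose graph is $C$. For $\operatorname{circ}(8,5,1)$ we have $\delta=500$, $\eta=0$ and $\gamma=1$. Thus (3) holds, and the failed run now proves that the matrix is CP.

The hypothesis in Theorem 5 cannot be dropped. The CP matrix $ee^T+I$ has $\delta=6$, $\eta=2$ and $\gamma=1$, and $\sqrt6+\sqrt2<4$.

## 5. Separating an arbitrary bad matrix from $\mathcal C_5$

Corollary 1 identifies the cycle of a bad matrix, so in this section we label the indices so that this cycle is $C$.

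**Theorem 6.** *Let $X\in\mathcal D_5$ be bad, with $C(X)=C$.*

(i) *Let $t^*$ be as in Lemma 3, and choose $\omega$ with $|\omega|=1$ and $\operatorname{Re}\omega^5=t^*$. Then $X(\omega)$ has exactly one negative eigenvalue. If $z$ is a corresponding eigenvector, then $K(\omega,z)\in\mathcal C_5^*$ and $K(\omega,z)\bullet X<0$.*

(ii) *Let $\mu=\min_{|\omega|=1}\lambda_{\min}(X(\omega))$. Then*

$$\mu=\min\{K\bullet X: K\in\mathcal C_5^*,\ \operatorname{tr}K=1\},$$

*and $-\mu$ is the least $s$ for which $X+sI$ is CP.*

**Proof.** By Theorems 4 and 5, $X$ is pentagonal and fails (3). Part (i) then follows from Lemmas 3 and 4.

For (ii), note that $\mu<0$. Take $\omega$ and a unit eigenvector $z$ that attain $\mu$. Then $K(\omega,z)$ is copositive, has trace 1, and satisfies $K(\omega,z)\bullet X=\mu$. In particular, $X+sI\notin\mathcal C_5$ for $s<-\mu$.

Suppose that the DNN matrix $X-\mu I$ were bad, and let $K$ be a cut that it violates. Then $X$ also violates $K$, so $K$ is a $C$-cut by Theorem 3. Hence $K=K(\omega',z')$ for some $\omega'$ and $z'$, and $X(\omega')-\mu I$ is not positive semidefinite. This contradicts the definition of $\mu$. Thus $X-\mu I\in\mathcal C_5$, and consequently $K\bullet X\ge\mu\operatorname{tr}K$ for every copositive $K$. □

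In [4, Theorem 8], an extremely bad matrix is separated by the Horn matrix scaled by the vector $-(H\circ X)^{-1}e$. That construction was extended to further bad matrices in [8]. We can now determine exactly when it applies.

**Proposition 1.** *Let $X\in\mathcal D_5$ be bad, with $C(X)=C$. Then $X$ violates some permuted and positively scaled Horn matrix if and only if $\eta<0$. In that case $w=-(H\circ X)^{-1}e$ is positive, and $X$ violates $\operatorname{Diag}(w)H\operatorname{Diag}(w)$.*

**Proof.** Let $M=H\circ X=X(-1)$. By Theorem 3, a Horn cut violated by $X$ has the form $\operatorname{Diag}(d)H\operatorname{Diag}(d)$. Then $d^TMd<0$, and $\eta<0$ by Lemma 4(i).

Conversely, let $\eta<0$. Then $M$ has four positive eigenvalues and one negative eigenvalue. Hence $\{z\in\mathbb R^5:z^TMz\le0\}=\mathcal L\cup(-\mathcal L)$, where $\mathcal L$ is a linear image of the Lorentz cone, and the dual cone of $\mathcal L$ is $-M\mathcal L$.

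For real $z$ and $\omega=-1$, each angle in (7) is $0$ or $\pi$. By Lemma 4(ii), $z^TMz<0$ therefore implies $z>0$ or $z<0$. So we may take $\mathcal L\subseteq\mathbb R^5_+$. Then $e$ is interior to $-M\mathcal L$, and $w$ is interior to $\mathcal L$. This gives $w>0$ and $w^TMw<0$. □

As an example, consider the positive definite matrix

$$X=\operatorname{circ}(22,15,4)=\begin{pmatrix}22&15&4&4&15\\15&22&15&4&4\\4&15&22&15&4\\4&4&15&22&15\\15&4&4&15&22\end{pmatrix}.\tag{14}$$

The ten minors in (1) lie between 1991 and 3353, and (2) reads

$$15\cdot1991>4\cdot3278+4\cdot3258,$$

which is true. So $X$ is pentagonal. Here $\delta=1500$, $\eta=0$ and $\gamma=1024$. Since $\sqrt{1500}<128$, the matrix is bad. By Proposition 1, no Horn cut detects this.

The eigenvalues of $X(\omega)$ are $14+30x+16x^2$, where $x=\operatorname{Re}(\omega\zeta)$ and $\zeta^5=1$. The minimum is $\mu=-1/16$, attained at $x=-15/16$. Up to a positive factor, the corresponding cut is

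$$K=\operatorname{circ}(128,-120,97),\qquad K\bullet X=-40.\tag{15}$$

This is $128\,T(\psi)$ with $\cos\psi_j=15/16$ for all $j$. By Theorem 6(ii), $X+sI$ is CP exactly when $s\ge1/16$.

## 6. The boundary between $\mathcal C_5$ and the bad matrices

Let $\Gamma=\partial\mathcal C_5\cap\operatorname{int}\mathcal D_5$. For a 5-cycle $C'$, let $\eta_{C'}$ and $\Delta_{C'}$ be the polynomials $\eta$ and $\Delta$ formed after relabeling $C'$ as $C$.

**Lemma 5.** *The 24 polynomials $\eta_{C'}$ and $\Delta_{C'}$ are irreducible over $\mathbb C$, and no two are proportional.*

**Proof.** Up to changes of sign of the variables, $\eta$ is the generic symmetric determinant, which is irreducible. From (11),

$$\Delta/16=q_1^2-4\gamma q_0+8\gamma^2.\tag{16}$$

Set $X_{12}=X_{23}=X_{34}=0$, and give $X_{jk}$ the weight $|\langle k-j\rangle|$. The term of lowest weight in $q_0$ is the product of the diagonal entries. Each term of $q_1$ has weight at least 5, with equality only when all displacements are nonnegative. Such a permutation has a single nontrivial cycle, which uses an odd number of unit steps. Only the unit steps $4\to5$ and $5\to1$ remain available, so the cycle is $4\to5\to2\to4$ or $5\to1\to3\to5$. The part of lowest weight in (16) is therefore

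$$g=\big(X_{11}X_{33}X_{45}X_{52}X_{24}+X_{22}X_{44}X_{51}X_{13}X_{35}\big)^2-4\gamma X_{11}X_{22}X_{33}X_{44}X_{55}.$$

The polynomial $g$ has degree one in $X_{55}$. The coefficient of $X_{55}$ is a monomial, and no variable divides the remaining square. So $g$ is irreducible. A factorization of $\Delta$ into forms of positive degree would induce one of $g$. Hence $\Delta$ is irreducible.

It remains to recover the cycle from each polynomial, up to a scalar. Each term of $q_1$ contains at most two diagonal entries. So the only term of $\Delta$ of degree five in the diagonal entries is $-64\gamma X_{11}\cdots X_{55}$, which lists the chords. In $\eta$, the product of the diagonal entries has coefficient 1. The coefficient of $X_{jj}X_{kk}X_{lm}X_{mn}X_{nl}$, with all five indices distinct, is $-2$ if $\{j,k\}$ is a chord and $2$ otherwise. □

**Theorem 7.** *The Zariski closure of $\Gamma$ is the union of the twelve quintic hypersurfaces $\eta_{C'}=0$ and the twelve hypersurfaces $\Delta_{C'}=0$ of degree 10. Its degree is 180. Every description of $\mathcal C_5$ as a Boolean combination of polynomial inequalities uses a polynomial of degree at least 10.*

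**Proof.** Let $X\in\Gamma$. Some extreme ray of $\mathcal C_5^*$ is orthogonal to $X$. It does not lie in $\mathcal D_5^*$, because $X$ is interior to $\mathcal D_5$. By Theorem 2, after relabeling, $K\bullet X=0$ for a $C$-cut $K$.

Decreasing $X_{55}$ slightly gives a DNN matrix that violates $K$, and this matrix is pentagonal by Theorem 4. Conditions (1) and (2) do not involve $X_{55}$, and they are open. So all matrices near $X$ are pentagonal, and by Theorem 5 the cone $\mathcal C_5$ is given near $X$ by (3). Consequently, every point of $\Gamma$ near $X$ satisfies

$$\eta=0\qquad\text{or}\qquad\sqrt\delta+\sqrt\eta=4\sqrt\gamma.\tag{17}$$

The second equation implies $\Delta=0$. Thus $\Gamma$ lies in the stated union.

Next we show that both kinds of hypersurface occur. The matrix $\operatorname{circ}(8,5,1)$ lies in $\Gamma$ and is orthogonal to $H$. Near it $\sqrt\delta>4\sqrt\gamma$, so only the first alternative in (17) is possible.

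For $X$ as in (14), the matrix $X+I/16$ lies in $\Gamma$ and is orthogonal to the $C$-cut (15). We have $H\circ X\succeq0$ by Lemma 4(i). Hence $\eta>0$ near $X+I/16$, and only the second alternative is possible.

The boundary of the full-dimensional convex cone $\mathcal C_5$ has dimension 14 near each of its points. By Lemma 5, these two pieces of $\Gamma$ are Zariski dense in $\eta=0$ and $\Delta=0$, respectively. Relabeling gives the other components, and the total degree is $12(5+10)=180$.

Finally, the product of the nonzero polynomials in any description of $\mathcal C_5$ vanishes on its boundary. This product is therefore divisible by the irreducible polynomial $\Delta$, and so is one of its factors. □

In particular, the degree of the test in Corollary 1 is the lowest possible.

Theorem 7 disagrees with [15, Corollary 2.10 and Theorem 2.13], where numerical implicitization gave degree 320 for the components of the second kind, and hence total degree 3900. We therefore add a direct check that uses only Lemma 3.

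The component in question is parameterized in [15, Theorem 2.9] by $X=BB^T$. Here column $j$ of $B$ is supported on $\{j-1,j,j+1\}$, and

$$\prod_jB_{j,j+1}=\prod_jB_{j+1,j}=:\beta.$$

Define $B(\omega)$ by the same rule as $X(\omega)$. Then $X(\omega)=B(\omega)B(\omega)^*$, and $\det B(\omega)=\alpha+\beta(\omega^5+\omega^{-5})$ for some real $\alpha$. Hence $p(t)=(\alpha+2\beta t)^2$, and its discriminant $\Delta/4$ vanishes. The component thus satisfies the equation $\Delta=0$ of degree 10. We note that $320=2^5\cdot10$, and that $BB^T$ is unchanged by the $2^5$ sign changes of the columns of $B$. This may account for the numerical value.
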